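\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\rk}{\mathrm k}
\newcommand{\rh}{\mathrm h}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sinc}{sinc}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Evidence bounds in singular models: a capacity criterion\\ and the critical smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watanabe's expansion of the evidence in a singular model rests on replacing the log-likelihood ratio by its expectation. Bhattacharya, Pati and Plummer justified this step for normal forms under a sub-Gaussian condition and a Lipschitz condition. We determine how far the second condition can be relaxed. Our tool is a deterministic capacity $\cC(n)$, built from the prior and the covariance of the log-likelihood ratio. For Gaussian shift models with bounded means, in any dimension and with any prior, we show that the normalized evidence lies with high probability between constant multiples of $\cC(n)$ and $\cC(n/\kappa)$ for every $\kappa>4$. This fails for every $\kappa<4$. For normal forms whose log-likelihood ratio is sub-Gaussian and H\"older in mean square, we deduce that Watanabe's expansion holds if and only if $\cC(n)=O(n^{-\lambda}(\log n)^{m-1})$. In this class, with Kullback--Leibler divergence $\prod_j\xi_j^{2k_j}$, the critical smoothness $s^\star$ is the sum of the $k_j$ over the coordinates attaining the real log canonical threshold $\lambda$. The expansion holds for every $C^s$ log-likelihood ratio with $s>s^\star$. For each $s<s^\star$, the coefficient of $\log\log n$ can be any number in $[m-1,m-1+\lambda]$, and no other.
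\end{abstract}

\noindent{\bf Keywords:} Capacity; Gaussian measure; Marginal likelihood; Real log canonical threshold; Second moment method

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are drawn independently from a member $p(\cdot\mid\xi^\star)$ of a family of densities $\{p(\cdot\mid\xi):\xi\in\Omega\}$, and that $\varphi$ is a prior on $\Omega$. Write $\ell_n$ for the log-likelihood and $K(\xi)$ for the Kullback--Leibler divergence of $p(\cdot\mid\xi)$ from the truth. The normalized evidence and its deterministic counterpart are
\[
\cZ(n)=\int_\Omega e^{\ell_n(\xi)-\ell_n(\xi^\star)}\,\varphi(d\xi),\qquad
\cZ_K(n)=\int_\Omega e^{-nK(\xi)}\,\varphi(d\xi).
\]
For analytic models, which need not be identifiable, the theory of \citet{watanabe2009,watanabe2018} gives
\begin{equation}\label{eq:wata}
\log\cZ(n)=-\lambda\log n+(m-1)\log\log n+O_P(1).
\end{equation}
Here $\lambda$ is the real log canonical threshold (RLCT) and $m$ is its multiplicity. Both are read off from $K$ and $\varphi$ after a resolution of singularities has brought them to a monomial, or normal, form. Thus Eq.\,\eqref{eq:wata} combines two assertions. The first is that $\cZ_K(n)$ has order $n^{-\lambda}(\log n)^{m-1}$. The second is that $\cZ(n)$ has the same order as $\cZ_K(n)$.

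\citet{bpp2020} approached both assertions by probabilistic arguments. For the second, their Assumption A1 asks that the centered log-likelihood ratio, divided by $\sqrt K$, be sub-Gaussian and Lipschitz in $\xi$. They contrast this with the $d/2+1$ derivatives needed in \citet{watanabe2018}. In both treatments, smoothness serves to make an empirical process converge in the supremum norm. Later work on variational and PAC-Bayes bounds \citep{wei2023,plummer2025,wang2026} is also organized around the deterministic integral. Outside the analytic setting, the prior mass and entropy conditions of \citet{ggv2000} control the evidence, but they are only sufficient conditions. We know of no earlier condition that is both necessary and sufficient for Eq.\,\eqref{eq:wata}.

In this article, we find such a condition and use it to locate the smoothness that Eq.\,\eqref{eq:wata} requires. In \S\,\ref{sec:cap}, we replace $\cZ_K(n)$ by a capacity $\cC(n)$, which depends on the covariance of the log-likelihood ratio at pairs of parameters. For Gaussian shift models with bounded means, Theorem \ref{thm:gauss} bounds $\cZ(n)$ in probability from below by $\cC(n)$ and from above by $\cC(n/\kappa)$, for any $\kappa>4$. The bounds are non-asymptotic, their constants depend on neither the model nor the prior, and the number $4$ cannot be lowered. We then transfer them to normal forms whose log-likelihood ratio is sub-Gaussian and H\"older in mean square, with any exponent. For these models, Eq.\,\eqref{eq:wata} holds exactly when $\cC(n)=O(\cZ_K(n))$.

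In \S\,\ref{sec:smooth}, we estimate the capacity within the same class. The Lipschitz condition in Assumption A1 can be replaced by continuity in mean square, with no modulus. For the log-likelihood ratio itself there is a threshold. If $K(\xi)=\prod_j\xi_j^{2k_j}$, let $s^\star$ be the sum of the $k_j$ over the $m$ coordinates that attain the RLCT. Every $C^s$ model with $s>s^\star$ obeys Eq.\,\eqref{eq:wata}. For each $s<s^\star$, we construct $C^s$ regression models with the same $K$ and the same prior in which $m-1$ is replaced by any prescribed number in $(m-1,m-1+\lambda]$. Larger values are impossible.

The argument draws on several earlier ideas. Restricting a prior in order to control the second moment of a likelihood ratio is standard in testing \citep{ingster2003,perry2020}. Converses to second moment bounds in terms of a capacity are known for trees and Markov chains \citep{lyons1992,benjamini1995}, and energy conditions are central to multiplicative chaos \citep{kahane1985}. Our lower bound uses a case of an inequality of \citet{chen2023}. The passage to general models uses Lindeberg's method, as applied to free energies by \citet{chatterjee2005} and \citet{carmona2006}. The main new ingredient is the upper bound in Theorem \ref{thm:gauss}, in which convexity takes the place of a tree or Markov structure.

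\section{Nonasymptotic capacity bounds for the evidence}\label{sec:cap}

We first fix notation. Probability and expectation under the truth are $\bbP^\star$ and $\bbE^\star$. The densities are jointly measurable and have a common support. Put
\[
y_\xi=\log\frac{p(X_1\mid\xi)}{p(X_1\mid\xi^\star)},\qquad \theta_\xi=y_\xi+K(\xi),\qquad c_z(\xi,\zeta)=\bbE^\star\theta_\xi\theta_\zeta .
\]
We regard $y_\xi$ and its centered version $\theta_\xi$ as elements of $L^2(\bbP^\star)$, with norm $\|\cdot\|$. The letters $c,C$ denote positive constants free of $n$, whose values may change between appearances.

For real $n>0$ and measurable $B\subset\Omega$, define the \emph{energy} and the \emph{capacity} by
\begin{equation}\label{eq:cap}
\cE_n(B)=\int_B\int_B e^{n c_z(\xi,\zeta)}\,\varphi(d\xi)\,\varphi(d\zeta),\qquad
\cC(n)=\sup_{B:\,\varphi(B)>0}\frac{\varphi(B)^3}{\cE_n(B)}.
\end{equation}
Every power of $c_z$ is a positive semidefinite kernel. Expanding the exponential therefore shows that $\cE_n(B)\ge\varphi(B)^2$ and that $\cC(n)$ is non-increasing in $n$.

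To interpret the definition, let $\cZ(n;B)$ be the part of the integral $\cZ(n)$ that comes from $B$. Its mean is $\varphi(B)$, and in a Gaussian shift model its second moment is $\cE_n(B)$. The capacity thus looks for a set of large prior mass on which the evidence stays comparable to its mean.

\subsection{Gaussian shift models}

In a Gaussian shift model, an observation is a finite or infinite sequence of independent normal variables with unit variance and mean vector $\theta_\xi\in\ell^2$. The true mean is zero. Then $K(\xi)=\|\theta_\xi\|^2/2$ and $c_z(\xi,\zeta)=\langle\theta_\xi,\theta_\zeta\rangle$, so the two uses of $\theta_\xi$ agree up to an isometry. With $G$ a standard Gaussian sequence,
\[
\cZ(n)\overset{d}{=}\int_\Omega L_{\sqrt n\,\theta_\xi}\,\varphi(d\xi),\qquad L_v:=e^{\langle v,G\rangle-\|v\|^2/2}.
\]

\begin{thm}\label{thm:gauss}
Consider a Gaussian shift model in which $(\Omega,\varphi)$ is any probability space and $\xi\mapsto\theta_\xi$ is bounded and measurable.
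\begin{enumerate}
\item[(i)] We have $\bbE^\star[1/\cZ(n)]\le1/\cC(n)$. In particular, $\bbP^\star\{\cZ(n)\le\cC(n)/M\}\le1/M$ for all $M>0$.
\item[(ii)] For each $\kappa>4$ there are $c,C>0$, depending only on $\kappa$, such that
\[
\bbP^\star\{\cZ(n)>M\,\cC(n/\kappa)\}\le CM^{-c}\qquad\text{for all } n\ge1,\ M>0.
\]
\item[(iii)] Statement (ii) is false for every $\kappa\in(0,4)$.
\end{enumerate}
\end{thm}

Part (i) rests on the following lemma. It is a consequence of the convexity theorem of \citet{chen2023}. Appendix \ref{app:neg} gives a direct proof from Ehrhard's inequality, whose use for lower deviations of convex functions follows \citet{paouris2018}.

\begin{lemma}\label{lem:neg}
Let $G$ be standard Gaussian in $\mathbb R^D$, and let $f>0$ be log-convex with $\bbE f(G)=1$ and $\bbE f(G)^2<\infty$. Then $\bbE[1/f(G)]\le\bbE f(G)^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
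Replacing $\theta_\xi$ by $\sqrt n\,\theta_\xi$, we may take $n=1$. For a finite measure $\mu$ on $\Omega$ and $a>0$, write $Z_a(B)=\int_BL_{a\theta_\xi}\,\mu(d\xi)$. Its conditional expectation given $G_1,\ldots,G_D$ is
\[
Z_a^{(D)}(B)=\int_B\exp\Big\{\sum_{i\le D}\big(a\theta_{\xi,i}G_i-a^2\theta_{\xi,i}^2/2\big)\Big\}\,\mu(d\xi).
\]
This is a log-convex function of $G$, and it converges to $Z_a(B)$ almost surely and in $L^2$. We use the version $Z_a(B)=\limsup_DZ_a^{(D)}(B)$, which is a convex Borel function from $\mathbb R^{\mathbb N}$ to $[0,\infty]$.

\medskip\noindent{\bf First part:} Take $\mu=\varphi$ and apply Lemma \ref{lem:neg} to $Z_1^{(D)}(B)/\varphi(B)$. By Fatou's lemma,
\[
\bbE[1/Z_1(\Omega)]\le\bbE[1/Z_1(B)]\le\cE_1(B)/\varphi(B)^3 .
\]
Now optimize over $B$ and use Markov's inequality.

\medskip\noindent{\bf Second part:} The idea is to remove prior mass in stages. At each stage we use a test with a convex acceptance region. The parameters that it fails to detect form a set of small energy, and so the capacity limits their mass.

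Take $\mu=\varphi/\cC(1/\kappa)$. We must bound $\bbP\{Z_1(\Omega)>M\}$, given that
\begin{equation}\label{eq:norm}
\mu(B)^3\le\int_B\int_Be^{\langle\theta_\xi,\theta_\zeta\rangle/\kappa}\,\mu(d\xi)\,\mu(d\zeta)\qquad\text{for all }B.
\end{equation}
Set $\tau=2/\sqrt\kappa<1$ and $\epsilon=(1-\tau)/(3+\tau)$, so that $(1-3\epsilon)/\tau=1+\epsilon$. Let $B$ have mass $u=\mu(B)$ with $u^\epsilon\ge2$, and define
\[
A=\{Z_{\tau/2}(B)\le u^{1+\epsilon}\}\subset\mathbb R^{\mathbb N},\qquad w(v)=\bbP(G+v\in A)=\bbE[L_v\ind_A],\quad v\in\ell^2.
\]
Markov's inequality gives $\bbP(A^c)\le u^{-\epsilon}\le1/2$. The set $A$ is convex and Gaussian measures are log-concave \citep{borell1974}. Hence
\begin{equation}\label{eq:logconc}
w\big(av+(1-a)v'\big)\ge w(v)^a\,w(v')^{1-a},\qquad 0<a<1.
\end{equation}
Put $\eta=u^{-(1-3\epsilon)}$ and $B'=\{\xi\in B:w(\tau\theta_\xi)\ge\eta\}$.

We first bound the mass of $B'$. For $\xi,\zeta\in B'$, Eq.\,\eqref{eq:logconc} gives $w(\tau(\theta_\xi+\theta_\zeta)/2)\ge\eta$. Since $L_vL_{v'}=e^{\langle v,v'\rangle}L_{v+v'}$ and $\tau^2/4=1/\kappa$, Eq.\,\eqref{eq:norm} yields
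\begin{align*}
\eta\,\mu(B')^3
&\le\int_{B'}\int_{B'}e^{\langle\theta_\xi,\theta_\zeta\rangle/\kappa}\,w\Big(\frac{\tau(\theta_\xi+\theta_\zeta)}2\Big)\,\mu(d\xi)\,\mu(d\zeta)\\
&=\bbE\big[Z_{\tau/2}(B')^2\,\ind_A\big]\le u^{1+\epsilon}\,\bbE Z_{\tau/2}(B')=u^{1+\epsilon}\mu(B').
\end{align*}
Thus $\mu(B')\le u^{1-\epsilon}$.

Next, let $\xi\in B\setminus B'$. By Eq.\,\eqref{eq:logconc}, $w(\theta_\xi)^\tau w(0)^{1-\tau}\le w(\tau\theta_\xi)<\eta$. Since $w(0)\ge1/2$, we get $w(\theta_\xi)\le2^{1/\tau}u^{-1-\epsilon}$. Integrating over $B\setminus B'$ and collecting the estimates,
\begin{equation}\label{eq:step}
\bbP(A^c)\le u^{-\epsilon},\qquad \mu(B')\le u^{1-\epsilon}\le u/2,\qquad \bbE\big[Z_1(B\setminus B')\ind_A\big]\le2^{1/\tau}u^{-\epsilon}.
\end{equation}

We may assume $M^{\epsilon/2}\ge2$, since smaller $M$ are covered by enlarging $C$. Start from $B_0=\Omega$ and set $B_{j+1}=B_j'$, stopping at the first index $j_0$ with $\mu(B_{j_0})\le\sqrt M$. The masses at least halve at each step, so $\sum_{j<j_0}\mu(B_j)^{-\epsilon}\le CM^{-\epsilon/2}$. Let $A_\ast$ be the intersection of the acceptance regions used. Summing Eq.\,\eqref{eq:step} gives
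\[
\bbP(A_\ast^c)\le CM^{-\epsilon/2},\qquad \bbE\big[Z_1(\Omega)\ind_{A_\ast}\big]\le\sqrt M+C.
\]
Markov's inequality proves (ii) with $c=\epsilon/2$.

\medskip\noindent{\bf Third part:} We use the random energy model \citep{derrida1981}. Let $\varphi$ be uniform on $N$ orthogonal vectors of length $R=\sqrt{8\log N}$. The maximum of $N$ independent standard normals is $(1+o_P(1))\sqrt{2\log N}$, so
\[
N\cZ(1)\ge\exp\big(R\max_{j\le N}G_j-R^2/2\big)=N^{o_P(1)}.
\]
Keeping only the diagonal terms of the energy gives $N\cC(1/\kappa)\le N^2e^{-R^2/\kappa}=N^{2-8/\kappa}$. If $\kappa<4$, then $\cZ(1)/\cC(1/\kappa)\to\infty$ in probability as $N\to\infty$.
\end{proof}

\subsubsection{Connections with the second moment method}

A common way to prove that a signal drawn from $\varphi$ cannot be reliably detected is to find a set $B$ of non-negligible prior mass for which $\cE_n(B)/\varphi(B)^2$ is bounded. Theorem \ref{thm:gauss} supplies a converse for Gaussian shift models. Suppose that the total variation distance between the null law and the marginal law of $n$ observations is at most $1-\delta$. Then $\bbE^\star\min\{\cZ(n),1\}\ge\delta$, and so $\bbP^\star\{\cZ(n)>\delta/2\}\ge\delta/2$. By part (ii), $\cC(n/\kappa)$ is bounded below in terms of $\delta$ and $\kappa>4$ alone. Hence some $B$ satisfies
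\[
\varphi(B)\ge c,\qquad \cE_{n/\kappa}(B)\le C\varphi(B)^2,
\]
with constants depending only on $\delta$ and $\kappa$. Whatever the prior, the method therefore succeeds once the sample size is divided by $\kappa$.

\subsection{General models in normal form}

\noindent{\bf Normal form.} From here on,
\[
\Omega=[0,1]^d,\qquad K(\xi)=\xi^{2\rk},\qquad \varphi(d\xi)=b(\xi)\,\xi^{\rh}\,d\xi,
\]
where $\rk\ne0$ and $\rh$ are multi-indices and $b$ is positive and continuous on $\Omega$. Put $\lambda_j=(h_j+1)/(2k_j)\in(0,\infty]$ and
\[
\lambda=\min_j\lambda_j,\qquad I=\{j:\lambda_j=\lambda\},\qquad m=|I|,\qquad \omega_n=n^{-\lambda}(\log n)^{m-1}.
\]
Recall that $\cZ_K(n)\asymp\omega_n$ \citep{watanabe2009,bpp2020}. Let $J$ be the complement of $I$, and factor $K=T_IT_J$, where $T_I=\prod_{j\in I}\xi_j^{2k_j}$ and $T_J=\prod_{j\in J}\xi_j^{2k_j}$.

\begin{lemma}\label{lem:mass}
For $0<t\le1$, $\varphi(K\le t)\asymp t^\lambda\{1+\log(1/t)\}^{m-1}$. Moreover, for $n\ge2$, $u\ge1$ and $0<\delta\le1$,
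\[
\varphi(K\le u/n,\ T_J\le\delta)\le C\delta^c\,u^\lambda\,\omega_n .
\]
\end{lemma}

We impose two conditions on the likelihood.

\medskip\noindent{\bf Assumption B1:} There is $C_0$ such that $\bbE^\star e^{r\theta_\xi}\le e^{C_0r^2K(\xi)}$ for all $r\in\mathbb R$ and $\xi\in\Omega$.

\medskip\noindent{\bf Assumption B2:} The map $\xi\mapsto y_\xi\in L^2(\bbP^\star)$ is H\"older continuous with some positive exponent.

\medskip
Write $\wt\theta_\xi=\theta_\xi/\xi^{\rk}$ on $\{K>0\}$, a set of full prior measure. Assumption A1 of \citet{bpp2020} asks that $\wt\theta_\xi$ be sub-Gaussian and have Lipschitz paths with a sub-Gaussian Lipschitz constant. It implies B1 and B2. These two conditions, in contrast, allow $\wt\theta_\xi$ to oscillate without a limit as $\xi$ approaches $\{K=0\}$.

\begin{lemma}\label{lem:mom}
Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $p_\xi=p(\cdot\mid\xi)$. In any model with bounded $K$ satisfying B1, the following hold uniformly in $\xi$ and $\zeta$.
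\begin{enumerate}
\item[(i)] $c_0K(\xi)\le\|\theta_\xi\|^2\le CK(\xi)$ and $H^2(p_\xi,p_{\xi^\star})\ge c_0K(\xi)$, for some $c_0>0$.
\item[(ii)] $\bbE^\star|e^{y_\xi}-1|^3\le CK(\xi)^{3/2}$ and $\|e^{y_\xi}-1-\theta_\xi\|\le CK(\xi)$.
\item[(iii)] $H^2(p_\xi,p_\zeta)\le C\|y_\xi-y_\zeta\|$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:two}. For $B=\{K\le1/n\}$, part (i) gives $nc_z\le C$ on $B\times B$. With Lemma \ref{lem:mass}, this shows that
\begin{equation}\label{eq:caplow}
\cC(n)\ge c\,\omega_n .
\end{equation}

\begin{thm}\label{thm:general}
Consider a model in normal form satisfying B1 and B2. Let $\kappa>4$ and $\delta_n=(\log n)^{3/2}/\sqrt n$. There are $c,C>0$ such that, for all $n\ge2$ and $M\ge1$,
\[
\bbP^\star\Big\{\cZ(n)\le\frac{\cC(n)}M\Big\}\le\frac3M+C\delta_n,\qquad
\bbP^\star\big\{\cZ(n)>M\,\cC(n/\kappa)\big\}\le CM^{-c}+C\delta_n .
\]
\end{thm}

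\begin{proof}
We compare the law of the evidence directly with that in a Gaussian model, so no tightness of an empirical process is needed. By B2, the $\theta_\xi$ span a separable subspace of $L^2(\bbP^\star)$, which we embed isometrically in $\ell^2$. Let $\cZ'(n)$ be the evidence in the Gaussian shift model with these means and with prior $\varphi$. That model has the same kernel $c_z$, and hence the same capacity. It satisfies B1 and B2, and its divergence is $\|\theta_\xi\|^2/2\asymp K(\xi)$. The estimates of Lemma \ref{lem:mom} therefore hold for both models, with the same function $K$.

\medskip\noindent{\bf First part (localization):} Let $t_n=C_1(\log n)/n$ with $C_1\ge2$, and $\Omega_n=\{K\le t_n\}$. We claim that, if $C_1$ is large enough, then in either model
\begin{equation}\label{eq:local}
\bbP^\star\{\cZ(n;\Omega_n^c)>n^{-\lambda-1}\}\le1/n .
\end{equation}
We use the square root argument of \citet{walker2004}. By B2 and Lemma \ref{lem:mom}(iii), $\Omega_n^c$ splits into at most $n^{C}$ sets $U$ of Hellinger diameter at most $\sqrt{c_0/n}/2$, where $C$ does not depend on $C_1$. By convexity of $H^2$ and Lemma \ref{lem:mom}(i), every mixture $q$ of densities from one such $U$ has $H(q,p_{\xi^\star})\ge\sqrt{c_0t_n}/2$.

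If $\varphi(U)>0$, the ratio $\cZ(i+1;U)/\cZ(i;U)$ equals $(q/p_{\xi^\star})(X_{i+1})$ for such a mixture $q$, determined by $X_1,\ldots,X_i$. Its square root has conditional mean $1-H^2(q,p_{\xi^\star})/2\le e^{-c_0t_n/8}$. Hence
\[
\bbE^\star\cZ(n;\Omega_n^c)^{1/2}\le\sum_U\bbE^\star\cZ(n;U)^{1/2}\le n^{C-c_0C_1/8},
\]
and Markov's inequality gives Eq.\,\eqref{eq:local}.

\medskip\noindent{\bf Second part (replacement):} Let $\psi$ and its first three derivatives be bounded. In $\cZ(n;\Omega_n)$, replace the $n$ likelihood ratio factors, one at a time, by independent factors from the Gaussian model. At a given step, condition on the other $n-1$ factors. Before and after the replacement, the integral has the form
\[
z(1+V),\qquad V=\int(e^{y_\xi}-1)\,\Pi(d\xi).
\]
Here $z>0$ and the probability measure $\Pi$ on $\Omega_n$ are fixed by the conditioning, and $y_\xi$ comes from one model or the other. In both cases, Lemma \ref{lem:mom} and Jensen's inequality give
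\[
\bbE V=0,\qquad \bbE V^2=\iint c_z\,d\Pi\,d\Pi+O(t_n^{3/2}),\qquad \bbE|V|^3=O(t_n^{3/2}).
\]
The function $v\mapsto\psi(\log z+\log(1+v))$ differs from its second order Taylor polynomial at $0$ by at most $C|v|^3$ for all $v>-1$, uniformly in $z$. For $|v|\le1/2$ this is Taylor's theorem. For $|v|>1/2$ it holds because the function and the Taylor coefficients are bounded. Each step thus changes the expectation by $O(t_n^{3/2})$, and
\begin{equation}\label{eq:lind}
\big|\bbE\psi(\log\cZ(n;\Omega_n))-\bbE\psi(\log\cZ'(n;\Omega_n))\big|\le Cnt_n^{3/2}\le C\delta_n .
\end{equation}

\medskip\noindent{\bf Third part (conclusion):} Let $z\ge n^{-\lambda-1}$. Take for $\psi$ the translate of a fixed smooth non-increasing function that equals $1$ to the left of $\log z$ and $0$ to the right of $\log 2z$. Eqs.\,\eqref{eq:local} and \eqref{eq:lind} give
\[
\bbP\{\cZ(n)\le z\}\le\bbP\{\cZ'(n)\le3z\}+C\delta_n,\qquad
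\bbP\{\cZ'(n)\le z\}\le\bbP\{\cZ(n)\le3z\}+C\delta_n .
\]
For the lower bound, use the first inequality with $z=\max\{\cC(n)/M,n^{-\lambda-1}\}$. By Theorem \ref{thm:gauss}(i) and Eq.\,\eqref{eq:caplow}, $\bbP\{\cZ'(n)\le3z\}\le3/M+C/n$. For the upper bound, use the second inequality and Theorem \ref{thm:gauss}(ii) with $z=M\cC(n/\kappa)/3$. This $z$ exceeds $n^{-\lambda-1}$ for all large $n$, by Eq.\,\eqref{eq:caplow} and monotonicity of $\cC$. The remaining $n$ are covered by enlarging $C$.
\end{proof}

\begin{corollary}\label{cor:iff}
For a model in normal form satisfying B1 and B2, the expansion \eqref{eq:wata} holds if and only if $\cC(n)=O(n^{-\lambda}(\log n)^{m-1})$.
\end{corollary}

\begin{proof}
If $\cC(n)=O(\omega_n)$, then $\cC(n)\asymp\cC(n/5)\asymp\omega_n$ by Eq.\,\eqref{eq:caplow} and monotonicity, and Theorem \ref{thm:general} gives Eq.\,\eqref{eq:wata}. Conversely, $\cZ(n)>\cC(n)/12$ with probability at least $1/2$ for large $n$. So $\cZ(n)=O_P(\omega_n)$ forces $\cC(n)=O(\omega_n)$.
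\end{proof}

\section{Critical smoothness for normal form}\label{sec:smooth}

Corollary \ref{cor:iff} reduces the validity of Watanabe's expansion to a deterministic estimate. In this section we carry out that estimate under smoothness conditions. We call a model $C^s$ if $\xi\mapsto y_\xi\in L^2(\bbP^\star)$ has continuous partial derivatives on $\Omega$ up to order $\lfloor s\rfloor$ and, when $s$ is not an integer, those of top order are H\"older with exponent $s-\lfloor s\rfloor$. Define
\[
s^\star=\sum_{j\in I}k_j .
\]

\begin{thm}\label{thm:positive}
Consider a model in normal form satisfying B1 and B2.
\begin{enumerate}
\item[(i)] If $\xi\mapsto\wt\theta_\xi$ extends to a continuous map from $\Omega$ to $L^2(\bbP^\star)$, then Eq.\,\eqref{eq:wata} holds.
\item[(ii)] If the model is $C^s$ for some $s>s^\star$, then Eq.\,\eqref{eq:wata} holds.
\item[(iii)] In all cases, $\omega_n/\cZ(n)=O_P(1)$ and $\cZ(n)=O_P(\omega_n(\log n)^\lambda)$.
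\end{enumerate}
\end{thm}

The three parts follow from one covering bound. Let $\cC(n;S)$ be the supremum in Eq.\,\eqref{eq:cap} restricted to $B\subset S$, taken to be zero if $\varphi(S)=0$. Given $c_1>0$, call $U$ a \emph{cell} if $c_z(\xi,\zeta)\ge c_1\xi^{\rk}\zeta^{\rk}$ for all $\xi,\zeta\in U$.

\begin{lemma}\label{lem:cover}
Suppose that $S$ is a union of $N$ measurable cells and that $\varphi(S\cap\{K\le u/n\})\le au^\lambda$ for all $u\ge1$. Then $\cC(n;S)\le Ca(\log2N)^\lambda$, where $C$ depends only on $c_1$ and $\lambda$.
\end{lemma}

\begin{proof}
The energy increases with the set. It follows that
\[
S\mapsto\cC(n;S)^{1/3}=\sup_{B\subset S}\varphi(B)/\cE_n(B)^{1/3}
\]
is countably subadditive. We may assume that the cells are disjoint and that $c_1\le\log2$. Put $u_0=\log(2N)/c_1\ge1$. Since $\cE_n(B)\ge\varphi(B)^2$, the set $S\cap\{nK\le u_0\}$ has capacity at most $au_0^\lambda$.

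For $j\ge0$, let $S_j=S\cap\{2^ju_0<nK\le2^{j+1}u_0\}$. If $B\subset S_j$, keeping only pairs in a common cell and using the Cauchy--Schwarz inequality gives
\[
\cE_n(B)\ge e^{c_12^ju_0}\sum_U\varphi(B\cap U)^2\ge\frac{(2N)^{2^j}}N\,\varphi(B)^2\ge2^{2^j}\varphi(B)^2 .
\]
Hence $\cC(n;S_j)\le a(2^{j+1}u_0)^\lambda2^{-2^j}$. Summing the cube roots completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
By Lemma \ref{lem:mom}(i), $\|\wt\theta_\xi\|^2\ge c_0$. Therefore any set on which $\wt\theta$ has diameter at most $\sqrt{c_0}$ is a cell with $c_1=c_0/2$.

For (i), the range of $\wt\theta$ is totally bounded, so a fixed number of cells covers $\{K>0\}$. Lemmas \ref{lem:mass} and \ref{lem:cover} give $\cC(n)\le C\omega_n$, and Corollary \ref{cor:iff} applies.

For (ii), we divide $\theta_\xi$ only by the coordinates in $I$. The map $\xi\mapsto\theta_\xi$ is $C^s$, and $\|\theta_\xi\|\le C\xi^{\rk}$. Thus for $j\in I$ and $i<k_j$, the derivative $\partial_j^i\theta$ vanishes on the face $\{\xi_j=0\}$, as do its derivatives along that face. Applying Taylor's formula to each coordinate in $I$ in turn gives $\theta_\xi=T_I^{1/2}g(\xi)$, where
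\begin{equation}\label{eq:divide}
g(\xi)=\int_{[0,1]^I}\Big(\prod_{j\in I}\partial_j^{k_j}\Big)\theta\,\big((t_j\xi_j)_{j\in I},\xi_J\big)\,\prod_{j\in I}\frac{(1-t_j)^{k_j-1}}{(k_j-1)!}\,dt .
\end{equation}
The derivative here has order $s^\star<s$, so $g$ is bounded and H\"older. For $l\ge0$, let
\[
S_l=\{K>0,\ 2^{-l-1}<T_J\le2^{-l}\}.
\]
On $S_l$, the map $\wt\theta=g/T_J^{1/2}$ is H\"older with a fixed exponent and with constant at most $C2^l$. So $S_l$ is a union of at most $C2^{Cl}$ cells. Lemmas \ref{lem:mass} and \ref{lem:cover} give
\[
\cC(n;S_l)\le C2^{-cl}(1+l)^\lambda\omega_n .
\]
The cube roots are summable in $l$, and so $\cC(n)\le C\omega_n$.

For (iii), the set $\{K\le1/n\}$ has capacity at most its mass, which is $O(\omega_n)$. On $\{K>1/n\}$, B2 shows that $\wt\theta$ is H\"older with constant $C\sqrt n$, so $n^C$ cells suffice. Hence $\cC(n)\le C\omega_n(\log n)^\lambda$. Both claims now follow from Theorem \ref{thm:general} and Eq.\,\eqref{eq:caplow}.
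\end{proof}

\subsection{A regression model and sharpness of the threshold}

We now show that, for every normal form, neither $s^\star$ in part (ii) nor the exponent $\lambda$ in part (iii) can be lowered. The example is a sinusoid whose frequency is unidentified under the truth, a classical source of nonregular behavior \citep{davies1987}. We let the frequency diverge as the coordinates in $I$ tend to zero.

An observation is a pair $(x,Y)$, with $x$ uniform on $[0,1]^2$ and $Y\mid x\sim\mathcal N(f_\xi(x),1)$. For $\epsilon>0$ and $\beta\in(0,1]$, set
\begin{equation}\label{eq:example}
f_\xi(x)=2\xi^{\rk}\cos\{v(\xi)x_1+2\pi x_2\},\qquad v(\xi)=e^{\epsilon r(\xi)^\beta},\qquad r(\xi)=\log\frac{e\sqrt m}{|\xi_I|}\ge1 .
\end{equation}
Here $|\xi_I|$ is the Euclidean norm of $(\xi_j)_{j\in I}$, and $f_\xi=0$ when $\xi_I=0$. The true parameter is $\xi^\star=0$, so that $K(\xi)=\frac12\int f_\xi^2=\xi^{2\rk}$.

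\begin{thm}\label{thm:example}
Fix any normal form, any $s\in(0,s^\star)$ and any $\beta\in(0,1]$. For all sufficiently small $\epsilon>0$, the model \eqref{eq:example} is $C^s$, satisfies B1 and B2, and has
\[
\log\cZ(n)=-\lambda\log n+(m-1+\beta\lambda)\log\log n+O_P(1).
\]
\end{thm}

\begin{proof}
Smoothness, and with it B2, is checked in Appendix \ref{app:three}. Write $\Theta_\xi=v(\xi)x_1+2\pi x_2$. Since $y_\xi=Yf_\xi-f_\xi^2/2$,
\[
\theta_\xi=2\xi^{\rk}Y\cos\Theta_\xi-\xi^{2\rk}\cos2\Theta_\xi .
\]
Integrating over $Y$ and applying Hoeffding's lemma to the second term gives B1 with $C_0=5/2$. With $\Delta=v(\xi)-v(\zeta)$ and $\sinc\Delta=(\sin\Delta)/\Delta$,
\begin{equation}\label{eq:kernel}
c_z(\xi,\zeta)=2\xi^{\rk}\zeta^{\rk}\sinc\Delta+\tfrac12\xi^{2\rk}\zeta^{2\rk}\sinc2\Delta .
\end{equation}
By Theorem \ref{thm:general}, it suffices to prove that $\cC(n)\asymp\omega_n(\log n)^{\beta\lambda}$ for large $n$.

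\medskip\noindent{\bf Upper bound:} On $\{K>1/n\}$ we have $|\xi_I|\ge\xi^{\rk}>n^{-1/2}$, so $v\le\exp\{C(\log n)^\beta\}$. The vector $\wt\theta_\xi$ is a Lipschitz function of the pair $(v(\xi),\xi^{\rk})$. This set is therefore covered by $\exp\{C(\log n)^\beta\}$ cells, and Lemma \ref{lem:cover} bounds its capacity by $C\omega_n(\log n)^{\beta\lambda}$. The set $\{K\le1/n\}$ has capacity $O(\omega_n)$.

\medskip\noindent{\bf Lower bound:} We find a set on which $nK$ can be large while almost all pairs are nearly uncorrelated. Let
\[
\gamma=\frac{\epsilon}{4(4s^\star)^\beta},\qquad t=\frac{\gamma(\log n)^\beta}{3n},\qquad a_n=\frac{\log n}{4s^\star},\qquad B=\{K\le t,\ r\ge a_n\}.
\]
For $a\ge0$, let $\sigma_a(\xi)=(e^{-a}\xi_I,\xi_J)$. This map adds $a$ to $r$ and multiplies $K$ by $e^{-2s^\star a}$. Since $h_j+1=2\lambda k_j$ for $j\in I$, and $b$ is bounded above and below,
\begin{equation}\label{eq:scale}
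\varphi(\sigma_aS)\asymp e^{-2\lambda s^\star a}\varphi(S)\qquad\text{uniformly in $S$ and $a$}.
\end{equation}
The map $\sigma_{a_n}$ sends $\{0<K\le t\sqrt n\}$ into $B$. Lemma \ref{lem:mass} then gives
\begin{equation}\label{eq:Bmass}
\varphi(B)\ge cn^{-\lambda/2}(t\sqrt n)^\lambda(\log n)^{m-1}\ge c\,\omega_n(\log n)^{\beta\lambda}.
\end{equation}

Fix $\zeta\in B$, and let $B_\zeta=\{\xi\in B:|v(\xi)-v(\zeta)|\le\log n\}$. Put $\eta=\exp\{-\gamma(\log n)^\beta\}$. For large $n$ and all $r\ge a_n$,
\[
\frac{dv}{dr}=\epsilon\beta r^{\beta-1}e^{\epsilon r^\beta}\ge e^{\epsilon r^\beta/2}\ge\eta^{-2}.
\]
So the values of $r$ on $B_\zeta$ lie in an interval of length $2\eta^2\log n<\eta$. The sets $\sigma_{i\eta}B_\zeta$, for integers $0\le i\le1/\eta$, are then disjoint subsets of $B$. By Eq.\,\eqref{eq:scale}, each has mass at least $c\varphi(B_\zeta)$. Hence $\varphi(B_\zeta)\le C\eta\,\varphi(B)$.

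On $B\times B$, Eq.\,\eqref{eq:kernel} gives $nc_z\le3nt\min\{1,1/|\Delta|\}$. Thus $e^{nc_z(\xi,\zeta)}$ is at most $1/\eta$ for $\xi\in B_\zeta$, and at most $e^\gamma$ for $\xi\in B\setminus B_\zeta$. It follows that $\cE_n(B)\le C\varphi(B)^2$. Therefore $\cC(n)\ge c\varphi(B)$, and Eq.\,\eqref{eq:Bmass} completes the proof.
\end{proof}

\begin{remark}
The criterion of Corollary \ref{cor:iff} uses more than distances up to constant factors. Replace $f_\xi$ by $\bar f_\xi=\xi^{\rk}(1+\sqrt2\cos\Theta_\xi)$. The divergence $K$ is unchanged, and B1 and B2 hold as before. The squared $L^2$ distances between regression functions in the two models are
\[
2(\xi^{\rk}-\zeta^{\rk})^2+4\xi^{\rk}\zeta^{\rk}(1-\sinc\Delta)\qquad\text{and}\qquad
2(\xi^{\rk}-\zeta^{\rk})^2+2\xi^{\rk}\zeta^{\rk}(1-\sinc\Delta),
\]
which agree within a factor of two. However, since $\sinc\ge-1/4$, the new kernel satisfies
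\[
\xi^{\rk}\zeta^{\rk}(1+\sinc\Delta)+\xi^{2\rk}\zeta^{2\rk}\big(\sinc\Delta+\tfrac18\sinc2\Delta\big)\ge\tfrac13\xi^{\rk}\zeta^{\rk}.
\]
The whole parameter space is now one cell, so the modified model obeys Eq.\,\eqref{eq:wata}.
\end{remark}

Suppose that $k_j=0$ for all $j\in J$, as in the stochastic analysis of \citet{bpp2020}. Then $\wt\theta=g$ in Eq.\,\eqref{eq:divide}, and Theorem \ref{thm:positive}(i) shows that the endpoint $s=s^\star$ also suffices. For instance, their neural network example has $K=\xi_1^2\xi_2^2$ and $\rh=0$, so $s^\star=2$. Every $C^2$ model with this normal form that satisfies B1 has $\log\cZ(n)=-\frac12\log n+\log\log n+O_P(1)$. For each $s<2$, there is a $C^s$ model satisfying B1 in which the second term is $\frac32\log\log n$. We do not settle the endpoint $s=s^\star$ for general normal forms, nor the endpoint $\kappa=4$ in Theorem \ref{thm:gauss}.

\appendix

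\section{Remaining proofs from Section 2}\label{app:two}

\subsection{Proof of Lemma \ref{lem:neg}}\label{app:neg}

Let $\Phi$ be the standard normal distribution function. The inequality of \citet{ehrhard1983} states that $\Phi^{-1}(\bbP(G\in A))$ is concave under Minkowski combinations of nonempty convex sets $A$. Applied to the sublevel sets of $\log f$, it shows that
\[
\{(u,r):\Phi(u)\le\bbP(\log f(G)\le r)\}
\]
is convex. This set is the epigraph of the non-decreasing function $g$ whose value at $u$ is the $\Phi(u)$-quantile of $\log f(G)$. So $g$ is convex, and $f(G)$ has the law of $e^{g(U)}$ with $U\sim\mathcal N(0,1)$.

Let $a^2=\log\bbE f(G)^2$. If $a=0$, then $f(G)=1$ almost surely, so assume $a>0$. Put $\ell(u)=au-a^2/2$. The variables $e^{g(U)}$ and $e^{\ell(U)}$ have the same first two moments, and hence
\begin{equation}\label{eq:affine}
\bbE\int_{e^{\ell(U)}}^{e^{g(U)}}q(x)\,dx=0\qquad\text{for every affine }q.
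\end{equation}
The set $\{g<\ell\}$ is an open interval. If it is empty, equality of the means gives $g=\ell$, and we are done because $\bbE e^{-\ell(U)}=e^{a^2}$. Equality of the means also shows that it is not $\mathbb R$. Suppose it is a half-line with endpoint $u_1$. For $q(x)=x-e^{\ell(u_1)}$, monotonicity of $g$ and $\ell$ shows that the inner integral in Eq.\,\eqref{eq:affine} never changes sign and is nonzero on the half-line. This is a contradiction.

Thus $\{g<\ell\}=(u_1,u_2)$ is bounded. Let $x_i=e^{\ell(u_i)}$, and let $q$ be the affine function that agrees with $-x^{-2}$ at $x_1$ and $x_2$. By concavity, $-x^{-2}-q(x)$ is nonnegative on $[x_1,x_2]$ and nonpositive elsewhere on $(0,\infty)$. If $U\in(u_1,u_2)$, then $x_1\le e^{g(U)}<e^{\ell(U)}\le x_2$. Otherwise $e^{\ell(U)}\le e^{g(U)}$, and both lie on the same side of $(x_1,x_2)$. In either case the inner integral below is nonpositive. By Eq.\,\eqref{eq:affine},
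\[
\bbE e^{-g(U)}-e^{a^2}=\bbE\int_{e^{\ell(U)}}^{e^{g(U)}}\{-x^{-2}-q(x)\}\,dx\le0 .
\]

\subsection{Proof of Lemma \ref{lem:mass}}

As $b$ is bounded above and below, we may take it to be constant. We use the representation of \citet{bpp2020}: the variables $-\log\xi_j^{2k_j}$ with $k_j>0$ are independent exponentials with rates $\lambda_j$. Then $-\log T_I$ has a gamma law with shape $m$ and rate $\lambda$. Consequently
\[
\varphi(T_I\le t)\le Ct^\lambda\{1+\log_+(1/t)\}^{m-1}\qquad\text{for all }t>0,
\]
with a matching lower bound for $t\le1$. The lower bound for $K$ follows from $K\le T_I$.

The variable $T_J\le1$ is independent of $T_I$. Since $\lambda_j>\lambda$ on $J$, we have $\int T_J^{-\lambda-c}\,d\varphi<\infty$ for some $c>0$. Conditioning on $T_J$ gives
\[
\varphi(K\le t,\ T_J\le\delta)\le Ct^\lambda\{1+\log_+(1/t)\}^{m-1}\int_{\{T_J\le\delta\}}T_J^{-\lambda}\,d\varphi,
\]
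and the last integral is at most $C\delta^c$. Taking $\delta=1$, and then $t=u/n$, proves the two upper bounds.

\subsection{Proof of Lemma \ref{lem:mom}}

We drop the subscript $\xi$. By B1, $\theta=0$ if $K=0$, and otherwise $\theta/\sqrt K$ has uniformly sub-Gaussian tails. Since $K$ is bounded, for each fixed $q\ge0$ and $a\ge0$,
\begin{equation}\label{eq:moments}
\bbE^\star|\theta|^qe^{a|\theta|}+\bbE^\star|y|^qe^{a|y|}\le CK^{q/2}.
\end{equation}
In particular $\|\theta\|^2\le CK$. The common support gives $\bbE^\star e^y=1$ and $\bbE^\star e^\theta=e^K$. By the Cauchy--Schwarz inequality and Eq.\,\eqref{eq:moments},
\[
K\le\bbE^\star(e^\theta-1-\theta)\le\bbE^\star\theta^2e^{|\theta|}\le C\|\theta\|\sqrt K .
\]
Similarly, using $|y|\le2e^{|y|/2}|e^{y/2}-1|$,
\[
K=\bbE^\star(e^y-1-y)\le2\,\bbE^\star\big[|e^{y/2}-1|\,|y|\,e^{3|y|/2}\big]\le CH(p_\xi,p_{\xi^\star})\sqrt K .
\]
This proves (i). Part (ii) follows from Eq.\,\eqref{eq:moments} and the bounds $|e^y-1|\le|y|e^{|y|}$ and $|e^y-1-\theta|\le y^2e^{|y|}+K$. For (iii),
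\[
H^2(p_\xi,p_\zeta)\le\bbE^\star|e^{y_\xi}-e^{y_\zeta}|\le\bbE^\star\big[|y_\xi-y_\zeta|(e^{y_\xi}+e^{y_\zeta})\big]\le C\|y_\xi-y_\zeta\| .
\]

\section{Verifying smoothness for the model in Section 3}\label{app:three}

Increasing $s$ if necessary, assume $s^\star-1<s<s^\star$, and let $\epsilon\le1-s/s^\star$. Write $\rho=|\xi_I|$. Since $r\ge1$ and $\beta\le1$, we have $v\le C\rho^{-\epsilon}$ and $|\partial^\alpha v|\le C\rho^{-\epsilon-|\alpha|}$ on $\{\rho>0\}$. The chain rule gives $\sup_x|\partial^\alpha\cos\Theta_\xi|\le C\rho^{-(1+\epsilon)|\alpha|}$. Also $|\partial^\alpha\xi^{\rk}|\le C\rho^{s^\star-|\alpha|}$ for $|\alpha|\le s^\star$. By Leibniz's rule,
\[
\sup_x|\partial^\alpha f_\xi(x)|\le C\rho^{s^\star-(1+\epsilon)|\alpha|}\le C\rho^{s-|\alpha|},\qquad|\alpha|\le s^\star .
\]
As $\rho\to0$, the derivatives of order at most $s^\star-1$ tend to zero, and those of order at most $s^\star-2$ are $o(\rho)$. Hence $\xi\mapsto f_\xi$ is $C^{s^\star-1}$ on $\Omega$ in the supremum norm, and these derivatives vanish on $\{\rho=0\}$.

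Let $F$ be a derivative of order $s^\star-1$, and put $\nu=s-s^\star+1\in(0,1)$. Then $\|F\|_\infty\le C\rho^\nu$ and $\|\nabla F\|_\infty\le C\rho^{\nu-1}$. If $|\xi-\zeta|\le\rho(\xi)/2$, use the gradient bound along the segment from $\xi$ to $\zeta$. Otherwise $\rho(\xi)$ and $\rho(\zeta)$ are both at most $3|\xi-\zeta|$, and we use the bound on $F$. In both cases,
\[
\|F(\xi)-F(\zeta)\|_\infty\le C|\xi-\zeta|^\nu .
\]
Thus $f_\xi$, and therefore $f_\xi^2$, is $C^s$ in the supremum norm. It follows that $y_\xi=Yf_\xi-f_\xi^2/2$ is $C^s$ in $L^2(\bbP^\star)$.

\end{document}
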